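# A Single Recursion for Tube Maxima in Totally Monotone Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

The *tube maxima* problem asks, for each pair $(i,j)$, for the largest entry $a(i,j,k)$ of a three-dimensional array. Aggarwal and Park showed that for an $n\times n\times n$ totally monotone array whose entries can be evaluated and compared in constant time, a CREW-PRAM with $n^2/\lg n$ processors solves this problem in $\Theta(\lg n)$ time. We prove their theorem, processor allocation included, with one three-step recursion and one counting lemma. The only subroutine is finding the maximum of a list. The same recursion gives Atallah's bound of $O(\lg\lg n)$ time with $n^2/\lg\lg n$ CRCW processors. We also derive the known parallel bounds for boundary-to-boundary shortest paths in an $n\times n$ grid DAG.

## 1 Introduction

### 1.1 Motivation

A matrix is *totally monotone* if, whenever an entry is strictly smaller than an entry to its right, the same two columns compare the same way in all later rows. Aggarwal and Park [AP88] extended this notion to higher dimensions and posed the tube maxima problem.

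The following example shows how the problem arises. Cut a grid graph along a vertical line. The cheapest route from a source $s_i$ on the left to a sink $t_j$ on the right passes through some vertex $v_k$ of the line, so choosing $k$ is a search in the tube $(i,j)$. By planarity, the best $k$ moves monotonically with both $i$ and $j$. This search is the main step in parallel algorithms for string editing.

Repeatedly halving a sample grid of tubes solves the problem with $O(n^2)$ operations. However, there are $\lg n$ rounds, and each may have to find the maximum of a long list, so a CREW-PRAM takes $O(\lg^2 n)$ time. The difficulty is to reach $O(\lg n)$ time without increasing the number of operations.

### 1.2 Previous Results

Aggarwal and Park obtain $O(\lg n)$ time with $n^2/\lg n$ CREW processors [AP88, Proposition 18]. Their proof has three layers:

- a pipelined row maxima algorithm, which they sketch;
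- an interpolation procedure built on the sequential algorithm of [AKMSW87];
- two stages of sampling, which bring the number of processors down.

They leave processor allocation aside. The first layer can now be replaced by the row-searching theorem of Atallah and Kosaraju [AK92], but the pipelining difficulty then lies in that theorem.

Apostolico, Atallah, Larmore, and McFaddin [AALM90] independently reached the same CREW bound for grid graphs. On a CRCW-PRAM, Atallah [At93] achieved $O(\lg\lg n)$ time with $n^2/\lg\lg n$ processors, which subsumes Propositions 19 and 20 of [AP88].

Recently, Ding [Di26] searched a two-dimensional totally monotone matrix deterministically with linear work and logarithmic span in the binary fork-join model, using approximate medians and query indices. Applied to each plane, this solves the tube problem optimally in that model. Its CREW-PRAM simulation takes $O(\lg^2 n)$ time, so it does not yield the theorem considered here.

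### 1.3 Main Results of this Paper

The paper [AP88] contains many results and designates none as its main theorem. We take this to be the tube maxima theorem (Proposition 18), together with the grid theorem that rests on it (Theorem 43) and that answered the open question on string editing. We prove both in full, for any number $P$ of processors. We do not treat the sequential and geometric results of [AP88].

| problem | model | time |
|---|---|---|
| tube maxima, totally monotone array with sides at most $n$ | CREW | $O(\lg n+n^2/P)$ |
| | CRCW | $O(\lg\lg n+n^2/P)$ |
| boundary distances, $n\times n$ grid DAG | CREW | $O(\lg n\,(\lg n+n^2/P))$ |
| | CRCW | $O(\lg n\,(\lg\lg n+n^2/P))$ |

Table 1: Bounds proved here, with unit-cost operations on entries and arc costs.

The bounds are known; the contribution is the proof. It uses no row-searching algorithm, no pipelining, no prefix sums, and no separate stage for reducing the number of processors.

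Several ingredients are borrowed. Sampling at rapidly shrinking spacings and cutting long search ranges into pieces goes back to Valiant [Va75] and appears in Proposition 11 of [AP88]. As I recall them, the tube algorithms of [AALM90] and [At93] also work this way, and they should be regarded as the closest predecessors. Summing a monotone index along diagonals is the device of Knuth [Kn71] and Yao [Ya80].

The idea on which our proof turns is to cut search ranges only at positions fixed in advance. All subproblems that use the same range then consult the same monotone function, so they can be counted together. Counting the children of each subproblem separately would lose a constant factor at every level. The joint count loses a constant factor only once, and it also gives every subproblem a fixed address.

Section 2 contains the definitions. Section 3 gives the algorithm and its analysis. Section 4 treats grid graphs.

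## 2 Three-Dimensional Arrays

### 2.1 Basic Definitions

Let $A=\{a(i,j,k)\}$ be an $n_1\times n_2\times n_3$ array, indexed from $0$, with $n_1,n_2,n_3\le n$ and $n\ge4$. Entries can be evaluated and compared in constant time. Our PRAMs have unit-cost arithmetic, including division and shifts, on $O(\lg n)$-bit words. In the CRCW model, processors that write to the same cell write the same value.

Following [AP88], $A$ is *totally monotone* if:

1. in every $2\times2\times2$ subarray, the position $(j,k)$ of the lexicographically first maximum in the later $i$-plane is coordinatewise at least its position in the earlier $i$-plane; and
2. every plane with $i$ fixed is a totally monotone matrix, with rows $j$ and columns $k$.

We need only one consequence of this definition. Call $A$ *ordered* if, for all $i\le i'$, $j<j'$, and $k<l$,
$$a(i,j,k)<a(i,j,l)\quad\text{implies}\quad a(i',j',k)<a(i',j',l). \tag{1}$$

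**Observation 1** *Every totally monotone array is ordered.*

**Proof** Suppose $a(i,j,k)<a(i,j,l)$. Condition 2 gives $a(i,j',k)<a(i,j',l)$, which settles the case $i=i'$. Otherwise, consider the subarray $\{i,i'\}\times\{j,j'\}\times\{k,l\}$. The first maximum of plane $i$ lies in column $l$. By condition 1, so does the first maximum of plane $i'$, say in row $j''\in\{j,j'\}$. As it is the first, $a(i',j'',k)<a(i',j'',l)$. Condition 2 carries this inequality to row $j'$. ■

### 2.2 Winners

We shear and pad an ordered array $A$, in order to remove both the boundary cases and the strict inequality $j<j'$ in (1). A *point* is a pair $p=(x,y)$ of nonnegative integers, and points are compared coordinatewise. For $0\le k<n_3$, put $j=x+y-n$ and
$$g(p,k)=\begin{cases}k&\text{if } x\ge n_1\text{ or } j\ge n_2,\\ 0&\text{if } x<n_1\text{ and } j<0,\\ a(x,j,k)&\text{otherwise.}\end{cases}$$
The tube $(i,j)$ of $A$ appears at the point $(i,\,j-i+n)\in[0,2n)^2$.

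For a nonempty set $B$ of columns, the *winner* $w_B(p)$ is the smallest $k\in B$ that maximizes $g(p,k)$.

**Observation 2** *If $p\le q$, then $w_B(p)\le w_B(q)$.*

**Proof** Suppose instead that $k=w_B(q)<l=w_B(p)$. Then $g(p,k)<g(p,l)$ and $g(q,k)\ge g(q,l)$. Thus $p$ is not in the second case of the definition, and $q$ is not in the first. Moving from $p$ to $q\ne p$ does not decrease $x$ and strictly increases $j$. Hence both points are in the third case, and (1) is violated. ■

## 3 Searching Tubes in Parallel

### 3.1 The Algorithm

Let $N=4^R$ be the least power of $4$ with $N\ge2n$. The *orders* are the integers $R,R',R'',\ldots,0$, where
$$r'=\lfloor 7r/8\rfloor .$$
There are $O(\lg\lg n)$ orders, and their sum is at most $8R=O(\lg n)$.

A *tile* of order $r$ is a square
$$Q=[u4^r,(u+1)4^r)\times[v4^r,(v+1)4^r)\subseteq[0,N)^2,$$
where $u$ and $v$ are integers. Its *area* is $16^r$, its *diagonal* is $u-v$, and its *corners* are $Q^-=(u4^r,v4^r)$ and $Q^+=((u+1)4^r,(v+1)4^r)$.

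A *block* of order $r$ is a nonempty set of columns $[z8^r,(z+1)8^r)\cap[0,n_3)$, where the integer $z$ is its *number*. Tiles of order $r'$ subdivide those of order $r$, and likewise for blocks. There is one tile and one block of order $R$, and we call the following procedure on this pair.

> **Search**$(Q,B)$, for a tile and a block of order $r$, fills a table with $w_B(p)$ for all $p\in Q$.
>
> If $r=0$, write down the only column of $B$. Otherwise, do the following in parallel for all tiles $T\subseteq Q$ of order $r'$.
>
> 1. Compute $w_B(T^-)$ and $w_B(T^+)$ by examining every column of $B$.
> 2. Let $B_0,\ldots,B_m$, from left to right, be the blocks of order $r'$ that meet $[w_B(T^-),w_B(T^+)]$. Call Search$(T,B_t)$ for all $t$ in parallel. The call on $B_0$ writes directly into the part of the caller's table that corresponds to $T$. The calls on $B_1,\ldots,B_m$ are *extra* and have tables of their own.
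> 3. If $m\ge1$, then for every $p\in T$, store the best of the $m+1$ answers in the caller's table, breaking ties to the left.

The procedure is correct by induction. For $p\in T$, Observation 2 places $w_B(p)$ in some $B_t\subseteq B$. It is then the winner of $B_t$, and it is the best of the $m+1$ answers.

### 3.2 Counting the Calls

**Lemma 3** *Fix a block $C$ of order $r'$ and a diagonal of that order. At most one extra call has block $C$ and a tile on that diagonal. If $C$ has number $0$, there is none.*

**Proof** Exactly one block $B$ of order $r$ contains $C$, so the parent of every call on $C$ has block $B$. If the call on $(T,C)$ is extra, then
$$w_B(T^-)<\min C\le w_B(T^+).$$
In particular, $\min C>0$. Along a diagonal, the upper corner of each tile is the lower corner of the next, and $w_B$ is nondecreasing on these corners. So the displayed inequalities hold for at most one $T$. Finally, no pair $(T,C)$ is called twice, by induction, since it determines the pair of its parent. ■

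We can therefore reserve a *slot* for every call before the computation starts. Order $R$ has one slot. Order $r'$ has two kinds:

- one *ordinary* slot for each slot of order $r$ and each of the $16^{r-r'}$ positions of a subtile, to hold the call on $B_0$;
- one *extra* slot for each diagonal and each block number $z$ with $1\le z\le N/8^{r'}$.

By Lemma 3, no two calls need the same slot. Some slots may stay empty.

**Corollary 4** *For each order $r$, the number $e_r$ of extra slots and the total number $\sigma_r$ of slots satisfy*
$$16^re_r\le 2N^2/2^r\qquad\text{and}\qquad 16^r\sigma_r\le5N^2 .$$

**Proof** There are fewer than $2N/4^r$ diagonals, so $e_r\le(2N/4^r)(N/8^r)$. Also, $16^R\sigma_R=N^2$ and $16^{r'}\sigma_{r'}=16^r\sigma_r+16^{r'}e_{r'}$. Hence $16^r\sigma_r\le N^2+2N^2\sum_{s\ge0}2^{-s}=5N^2$. ■

### 3.3 Time and Processor Bounds

**Theorem 5** *Let $A$ be a totally monotone array, or more generally an ordered array, with sides at most $n$ and constant-time access to its entries. With $P$ processors, the leftmost maxima of all tubes of $A$ can be found in $O(\lg n+n^2/P)$ time on a CREW-PRAM and in $O(\lg\lg n+n^2/P)$ time on a CRCW-PRAM.*

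**Proof** All calls of the same order run together. We perform steps 1 and 2 going down the orders, and step 3 coming back up.

A nonempty slot records its tile, its block, and the location of its table (a base address and a row length). Each extra slot owns a fixed table. By induction, distinct calls of the same order have disjoint tables.

For an order $r\ge1$, we assign virtual processors as follows, using Corollary 4.

*Step 1.* For each slot of order $r$ and each subtile, there are two lists of at most $8^r$ columns. With one processor per list position, we need at most
$$2\cdot\frac{5N^2}{16^{r'}}\cdot 8^r=10N^2\,2^{3r-4r'}$$
processors.

*Step 2.* After the slots of order $r'$ are cleared, we use one processor for each slot of order $r$, subtile, and subblock. This is fewer than in step 1. If the subblock is one of $B_0,\ldots,B_m$, its processor fills in the slot of that call. Lemma 3 makes these writes exclusive. The slot of the call on $B_1$ also receives $m$ and the location of the table of the call on $B_0$.

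*Step 3.* This step is needed for $T$ only when a call on $(T,B_1)$ exists, so we let that call's slot perform it. The calls on $B_2,\ldots,B_m$ occupy the next extra slots of the same diagonal, so all $m+1$ tables can be located. We give each extra slot of order $r'$ one list of length $8^{r-r'}\ge m+1$ for each point of its tile. This requires at most
$$\frac{2N^2}{2^{r'}}\cdot8^{r-r'}=2N^2\,2^{3r-4r'}$$
processors.

Since $r'\ge(7r-7)/8$, we have $3r-4r'\le(7-r)/2$. Thus order $r$ uses $O(n^22^{-r/2})$ virtual processors. Apart from constant-time bookkeeping, their only task is to find the leftmost maxima of lists of length at most $8^r$. Order $0$ takes constant time on $O(n^2)$ processors, as does reading off the output.

These assignments do not depend on the entries of $A$. The orders, the numbers of slots, and the base addresses can be tabulated in $O(\lg\lg n)$ time. After that, a virtual processor finds its task from its index by a constant number of arithmetic operations. So $P$ processors simulate one step of $V$ virtual processors in $O(1+V/P)$ time, as in [Br74].

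On a CREW-PRAM, binary tournaments find the maxima in $O(r)$ steps. Summing over the orders, the time is
$$O\Big(\sum_r (r+1)\big(1+2^{-r/2}\,n^2/P\big)\Big)=O(\lg n+n^2/P).$$

On a CRCW-PRAM, we use tournaments of arity $d=2^{\lceil r/4\rceil}$, which have at most $12$ rounds. In each round, all pairs within a group are compared and the losers are marked, as in [SV81]. This takes constant time with $d$ processors per list position. The total time is
$$O\Big(\sum_r\big(1+2^{-r/4}\,n^2/P\big)\Big)=O(\lg\lg n+n^2/P).\qquad■$$

Taking $P=\lceil n^2/\lg n\rceil$ gives the upper bound in Proposition 18 of [AP88]. For the matching lower bound, note that $a(i,j,k)=b_k$ is totally monotone for any bits $b_k$. Each tube maximum is then the OR of $n$ bits, which requires $\Omega(\lg n)$ time on a CREW-PRAM with any number of processors [CDR86].

Taking $P=\lceil n^2/\lg\lg n\rceil$ gives the theorem of [At93], and hence Propositions 19 and 20 of [AP88].

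## 4 Shortest Paths in Grid Graphs

An $n\times n$ *grid DAG* has rows and columns $0,\ldots,n$. Arcs of nonnegative cost lead one step right, one step down, and one step diagonally down and to the right. Costs can be added and compared in constant time. Infinite costs can be accommodated by writing $\infty$ as $(1,0)$, writing a finite cost $c$ as $(0,c)$, and comparing lexicographically.

The *sources* of a rectangle are the vertices on its top and left sides, and its *sinks* are those on its bottom and right sides. Its *distance table* holds the distance $\mathrm d(s,t)$ from every source to every sink. A path between two vertices of a rectangle never leaves it.

The reduction to tube maxima is that of [AP88] and [AALM90]. We include it for completeness, with explicit treatment of unreachable pairs.

**Lemma 6** *Let $X$ and $Y$ be rectangles with sides at most $m$, where the right side of $X$ is the left side of $Y$. Given their distance tables, the table of $X\cup Y$ can be obtained by one tube maxima computation on an ordered array with sides $O(m)$, followed by constant work per entry.*

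**Proof** Distances within $X$ or within $Y$ are already known, and no path leads from $Y\setminus X$ to $X\setminus Y$. It remains to handle a source of $X$ and a sink of $Y$.

Let $v_k$ be the vertex of the common side in row $k$, counted from the top. Number the sources $s_i$ of $X$ counterclockwise from its top right corner, and the sinks $t_j$ of $Y$ clockwise from its top right corner. The row $\alpha_i$ of $s_i$ and the row $\beta_j$ of $t_j$ are nondecreasing in $i$ and $j$.

There is a path from $s_i$ to $t_j$ through $v_k$ exactly when $\alpha_i\le k\le\beta_j$. The least cost of such a path is $c(i,j,k)=\mathrm d(s_i,v_k)+\mathrm d(v_k,t_j)$. Define lexicographically compared entries
$$a(i,j,k)=\begin{cases}(0,k)&\text{if } k<\alpha_i,\\ (1,-k)&\text{if } k\ge\alpha_i\text{ and } k>\beta_j,\\ (2,-c(i,j,k))&\text{otherwise.}\end{cases}$$
The maximum of tube $(i,j)$ gives $\mathrm d(s_i,t_j)$ or shows that there is no path. For $k<l$, we have $a(i,j,k)<a(i,j,l)$ exactly when
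$$k<\alpha_i,\qquad\text{or}\qquad \alpha_i\le k<l\le\beta_j\ \text{ and }\ c(i,j,l)<c(i,j,k). \tag{2}$$

Suppose (2) holds for $(i,j)$, and let $i'\ge i$ and $j'\ge j$. If $k<\alpha_{i'}$, then (2) holds for $(i',j')$. Otherwise $\alpha_i\le\alpha_{i'}\le k<l\le\beta_j\le\beta_{j'}$, so all the paths below exist.

The vertices $s_i,s_{i'},v_l,v_k$ occur in this cyclic order around $X$. By planarity, shortest paths from $s_i$ to $v_l$ and from $s_{i'}$ to $v_k$ share a vertex. Exchanging their final portions gives
$$\mathrm d(s_i,v_k)+\mathrm d(s_{i'},v_l)\le \mathrm d(s_i,v_l)+\mathrm d(s_{i'},v_k).$$
The same argument in $Y$ gives
$$\mathrm d(v_k,t_j)+\mathrm d(v_l,t_{j'})\le \mathrm d(v_l,t_j)+\mathrm d(v_k,t_{j'}).$$
Adding these inequalities yields $c(i',j',l)-c(i',j',k)\le c(i,j,l)-c(i,j,k)<0$. Thus (2) holds for $(i',j')$, and the array is ordered. ■

By transposition, the lemma also applies to rectangles that share a horizontal side.

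**Theorem 7** *With $P$ processors, the distance table of an $n\times n$ grid DAG can be computed in $O(\lg n\,(\lg n+n^2/P))$ time on a CREW-PRAM and in $O(\lg n\,(\lg\lg n+n^2/P))$ time on a CRCW-PRAM.*

**Proof** For $h=\lfloor\lg n\rfloor,\ldots,0$, cut the grid along the rows and columns $\lfloor tn/2^h\rfloor$, where $0\le t\le2^h$. This gives $4^h$ rectangles with sides $O(n/2^h)$. For the first value of $h$, they have constant size and are solved directly. For each later value, a rectangle's table comes from those of its four quarters by three applications of Lemma 6.

If $P\ge4^h$, give each rectangle $\lfloor P/4^h\rfloor$ processors. Otherwise, distribute the rectangles evenly among the processors. By Theorem 5, each value of $h$ takes $O(\lg n+n^2/P)$ time on a CREW-PRAM and $O(\lg\lg n+n^2/P)$ time on a CRCW-PRAM. ■

With $P=\lceil n^2/\lg n\rceil$, the CREW bound is $O(\lg^2n)$, which is Theorem 43 of [AP88]. The CRCW bound implies Theorems 44 and 45 of that paper, without the restriction to integer costs in the latter.
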